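# The Cost of a Wrong Estimate: A Short Proof of Regret Bounds for Myopic Pricing in a Changing Market

Claude

*Autonomous unpublished manuscript*

**Abstract**

Den Boer (2013) bounds the regret of a seller who tracks an additive market process with a forgetting factor or a sliding window and prices myopically. We give a short, self-contained proof of these bounds. It assumes that revenue has uniformly negative curvature at its stationary prices, for all market levels within a fixed distance of the market's range. This includes every instance covered by the original argument, and there it gives a smaller constant. If the range is closed, the assumptions printed in the original suffice, provided that the estimate is projected onto the range or that only finitely many price-response functions occur. Some such proviso is needed: we give an instance that meets the printed assumptions and violates the finite-horizon bound.

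**Keywords:** dynamic pricing, changing market, myopic policy, regret

## 1 Introduction, Contributions, Literature

### 1.1 Introduction

A seller in a drifting market must decide how much of the past to remember. A long memory averages out demand noise, while a short memory keeps up with the market. Theorem 1 of den Boer (2013) turns this trade-off into regret bounds for the myopic policy, and the tuning rules of that paper rest on these bounds.

The main task in proving them is to show that the revenue lost in one period is at most quadratic in the estimation error. The original proof inverts the first-order condition and differentiates the inverse. It shows that the constrained optimal price is Lipschitz by treating three positions of the estimate. It then expands revenue using an upper bound on the curvature, and handles optima on the boundary with a further argument.

These steps can be avoided. Between the chosen price and the optimal price, marginal revenue starts no higher than the estimation error and falls at a guaranteed rate. The loss is the area under this curve, so it is at most the area of a triangle.

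### 1.2 Contributions

(i) We prove all the inequalities of den Boer's theorem under condition (R) of Section 2.3. This is his curvature condition, imposed on a neighborhood of the market's range. The proof needs no inverse function, no regularity of the optimal price, no upper bound on the curvature, and no distinction between interior and boundary optima. The noise term is summed by telescoping, for all forgetting factors in $[0,1]$ at once.

(ii) We show that nothing established by the original argument is lost, since that argument uses a property stronger than (R). When the range is closed, we also obtain the bounds under the printed assumptions alone in two cases: finitely many price-response functions, and projected estimates.

(iii) We show that the printed statement, read literally, is false when the price response varies over time. The reason is that the estimate can leave the range on which the assumptions are made.

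### 1.3 Comparison to Relevant Literature

The model, the policy and the bounds are due to den Boer (2013), whose proof is the only one we know. Our comments concern that manuscript; we have not compared it with the journal version (den Boer, 2015). Step 2 of our proof is his decomposition of the estimation error, which we prove again. Other models of pricing under changing demand are studied by Besbes and Zeevi (2011), Keskin and Zeevi (2017), and Jiang and Zhao (2026). The last of these also works with a Lipschitz optimal price.

Our tools are classical. For globally strongly concave revenue, the quadratic loss bound is an instance of the duality between strong convexity and smoothness (Rockafellar and Wets, 1998, Proposition 12.60). Completing the square as we do is the usual derivation of the Polyak–Łojasiewicz inequality (see Karimi et al., 2016), and the picture is the welfare triangle of Harberger (1964). Inequality (7) below is a standard comparison of two optimizers; see for example Aldridge (2026, Theorem 3). The telescoping inequality (11) is familiar from online learning (Hazan et al., 2007).

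We invoke none of these results. What we add is a crossing argument that lets curvature at stationary points take the place of global concavity, and the resulting short route to the theorem.

### 1.4 Organization of the Paper

Section 2 describes the model and its assumptions. Section 3 states the bounds and gives examples, and Section 4 concludes. The proofs are in Section 5.

## 2 Model Primitives

### 2.1 Model Description

In period $t\in\mathbb N$ the seller posts a price $p_t\in[p_l,p_h]$, where $0\le p_l<p_h<\infty$, and observes the demand
$$d_t=M(t)+g_t(p_t)+\epsilon_t .$$
The price-response functions $g_t$ are known and twice continuously differentiable on $[p_l,p_h]$. The market process $M(t)$ is unobserved and square integrable, and takes values in an interval $\mathcal M\subset\mathbb R$, which we call its range.

With $\mathcal F_t$ denoting the history up to period $t$, the noise satisfies
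$$E[\epsilon_t\mid\mathcal F_{t-1}]=0,\qquad E[\epsilon_t^2\mid\mathcal F_{t-1}]\le\sigma^2 .$$
The original model description calls $\epsilon_t$ $\mathcal F_{t-1}$-measurable, but its proofs use the martingale property stated here.

Expected revenue at price $x$ and market level $m\in\mathbb R$ is $r_t(x,m)=x\,(m+g_t(x))$. Primes on functions denote derivatives in the price. With $h_t(x)=-g_t(x)-xg_t'(x)$ we have
$$r_t'(x,m)=m-h_t(x),$$
so $r_t''(x)=-h_t'(x)$ does not depend on $m$. Let $p_t^*(m)$ maximize $r_t(\cdot,m)$ on $[p_l,p_h]$, with ties broken in any measurable way. For a policy $\Phi$, define
$$\text{AverageRegret}(\Phi,T)=\frac1{T-1}\sum_{t=2}^TE\big[r_t(p_t^*(M(t)),M(t))-r_t(p_t,M(t))\big],$$
and let $\text{LongRunAverageRegret}(\Phi)$ be its limit superior as $T\to\infty$.

### 2.2 Estimation of the Market Process

Both estimators are weighted averages. A forgetting factor $\lambda\in[0,1]$ corresponds to the weights $a_j=\lambda^j$, with $0^0=1$. A window of size $N\in\mathbb N\cup\{\infty\}$ corresponds to $a_j=\mathbf 1(j<N)$. In either case, put $S_t=\sum_{j=0}^{t-1}a_j$ and
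$$\hat M(t)=\frac1{S_t}\sum_{j=0}^{t-1}a_j\big(d_{t-j}-g_{t-j}(p_{t-j})\big).$$
The impact of market changes on the estimate is measured by
$$I(t)=E\bigg[\Big(\frac1{S_t}\sum_{j=0}^{t-1}a_j\big(M(t-j)-M(t+1)\big)\Big)^2\bigg].$$
We write $I_\lambda(t)$ or $I_N(t)$ to indicate the weights. These are the quantities of the same name in den Boer (2013).

### 2.3 Discussion of Model Assumptions

Call a level $m\in\mathbb R$ *$\kappa$-regular* if, for all $t\in\mathbb N$ and $x\in[p_l,p_h]$,
$$r_t'(x,m)=0\quad\Longrightarrow\quad r_t''(x)\le-\kappa .$$

Den Boer assumes that, for $m\in\mathcal M$, revenue is unimodal with a single stationary point. His condition (3) requires uniformly negative curvature at that point whenever it is an admissible price. Together these give:

**(A)** For some $\kappa>0$, every level in $\mathcal M$ is $\kappa$-regular.

The policy, however, optimizes at $\hat M(t)$, which need not lie in $\mathcal M$. We therefore also consider:

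**(R)** For some $\kappa>0$ and $\delta\in(0,\infty]$, every level at distance less than $\delta$ from $\mathcal M$ is $\kappa$-regular.

The two conditions coincide when $\mathcal M=\mathbb R$.

**Proposition 1.** *Condition (R) holds in each of the following cases.*

*(i) There is a $\kappa>0$ such that $r_t''\le-\kappa$ on $[p_l,p_h]$ for all $t$. Here one can take $\delta=\infty$.*

*(ii) Condition (A) holds, $\mathcal M$ is closed, and there are only finitely many distinct functions $g_t$.*

**Remark 1.** The original proof operates within case (i). It takes $h_t^{-1}$ to have a positive derivative, bounded by some $L_t$, on all of $h_t([p_l,p_h])$. Its constant is
$$\sup_t\big(\tfrac12K_tL_t^2+\tfrac14L_t\big),\qquad K_t=\max_{[p_l,p_h]}|r_t''|.$$
This is finite only if $L=\sup_tL_t<\infty$, and then (i) holds with $\kappa=1/L$. Since $K_tL_t\ge1$, that constant is at least $3L/4$. Theorem 1 below gives $L/2$.

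## 3 Performance Bounds for the Myopic Policy

### 3.1 Regret Bounds

The myopic policies $\Phi_\lambda$ and $\Phi_N$ start from any $p_1$ and set $p_{t+1}=p_{t+1}^*(\hat M(t))$. If $\mathcal M$ is closed, their *projected versions* first replace $\hat M(t)$ by the nearest point of $\mathcal M$.

For $n\ge1$, define
$$B_\lambda(n)=\begin{cases}
\dfrac{1-\lambda}{1+\lambda}+\dfrac2n\cdot\dfrac{\lambda\log\lambda+(1-\lambda)\log(1-\lambda)}{(1+\lambda)\log\lambda}&\text{if }0\le\lambda<1,\\[3mm]
\dfrac{1+\log n}{n}&\text{if }\lambda=1,
\end{cases}$$
where the value at $\lambda=0$ is the limiting value $1$. Also define
$$B_N(n)=\frac{\log\min\{N,n\}}{n}+\frac1{\min\{N,n\}} .$$

**Theorem 1.** *Assume (R), and let $K_0=\max\{1/(2\kappa),\,(p_h-p_l)/\delta\}$, with $1/\infty=0$. Then for all $\lambda\in[0,1]$, $N\in\mathbb N\cup\{\infty\}$ and $T\ge2$,*
$$\text{AverageRegret}(\Phi_\lambda,T)\le2K_0\Big[\sigma^2B_\lambda(T-1)+\frac1{T-1}\sum_{t=1}^{T-1}I_\lambda(t)\Big],\tag{1}$$
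$$\text{AverageRegret}(\Phi_N,T)\le2K_0\Big[\sigma^2B_N(T-1)+\frac1{T-1}\sum_{t=1}^{T-1}I_N(t)\Big].\tag{2}$$
*Moreover,*
$$\text{LongRunAverageRegret}(\Phi_\lambda)\le2K_0\Big[\sigma^2\frac{1-\lambda}{1+\lambda}+\limsup_{T\to\infty}\frac1T\sum_{t=1}^TI_\lambda(t)\Big],\tag{3}$$
$$\text{LongRunAverageRegret}(\Phi_N)\le2K_0\Big[\frac{\sigma^2}N+\limsup_{T\to\infty}\frac1T\sum_{t=1}^TI_N(t)\Big].\tag{4}$$
*If only (A) is assumed and $\mathcal M$ is closed, then (1)–(4) hold for the projected policies with $K_0=1/(2\kappa)$.*

Inequalities (1)–(4) are exactly those of den Boer (2013, Theorem 1). The idea of the proof is that every price between the optimal prices for two levels is stationary for some intermediate level. The curvature condition therefore applies along the whole segment on which revenue is lost.

**Remark 2.** As in the original, the factor 2 in (1)–(4) can be dropped when the noise and the market process are independent. The two terms in (9) are then orthogonal.

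### 3.2 Examples

**Linear demand.** For $g_t(x)=-bx$ with $b>0$, take $\kappa=2b$ and $\delta=\infty$. This gives $K_0=1/(4b)$, the sharp constant of den Boer (2013, Remark 4), without a separate calculation.

**Curvature that vanishes at an endpoint.** Let $g_t(x)=-x^2$, $p_l=0$ and $\mathcal M=[m_0,\infty)$ with $m_0>0$. Since $r_t''(0)=0$, the original constant is infinite. Condition (R) still holds, with $\delta=m_0/2$ and $\kappa=\sqrt{6m_0}$.

**Estimates outside the range.** The next result shows that (A) alone is not enough for the unprojected policy.

**Proposition 2.** *There is an instance with the following properties. The market process is constant, $\mathcal M$ is closed, and the noise is i.i.d. standard normal. Each $g_t$ is smooth and decreasing, and each $r_t(\cdot,m)$ is strictly concave, with a unique stationary point when $m\in\mathcal M$. Condition (A) holds. Nevertheless, for $\lambda=1$ and some $c>0$,*
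$$\text{AverageRegret}(\Phi_\lambda,T)\ge c/\sqrt T\qquad\text{for all }T\ge2 .$$
*Hence (1) fails for every finite $K_0$.*

## 4 Conclusion and Future Research

Den Boer's bounds follow from an area estimate, a variance calculation and a telescoping sum. The area estimate needs curvature only for levels between the true market value and the value used for pricing. This explains why a margin around the range, or a projection onto it, is sufficient. The crossing argument uses the ordering of prices on a line, and it would be interesting to find an equally short substitute for several products.

## 5 Proofs

### Proof of Proposition 1

Case (i) is immediate. In case (ii), let $\kappa_0$ be the constant in (A), and put
$$D=\{h_t(x):t\in\mathbb N,\ x\in[p_l,p_h],\ r_t''(x)\ge-\kappa_0/2\}.$$
This is a finite union of compact sets, and by (A) it is disjoint from the closed set $\mathcal M$. Its distance $\delta$ from $\mathcal M$ is therefore positive, or infinite if $D$ is empty. Every level outside $D$ is $(\kappa_0/2)$-regular. ∎

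### Proof of Theorem 1

**Step 1. Revenue loss.** We show that, on every sample path,
$$\text{the revenue loss in period }t+1\text{ is at most }K_0\big(\hat M(t)-M(t+1)\big)^2.\tag{5}$$

Fix a period and omit its index. Let $M\in\mathcal M$ be the true level and $m$ the level used for pricing. Put
$$e=M-m,\qquad p=p^*(M),\qquad q=p^*(m),\qquad \Delta=r(p,M)-r(q,M).$$
The only structure we need is the identity
$$r(x,M)=r(x,m)+ex.\tag{6}$$
Since $q$ is optimal at level $m$, it gives
$$\Delta\le e\,(p-q).\tag{7}$$

*Claim. If all levels between $m$ and $M$, endpoints included, are $\kappa$-regular, then $\Delta\le e^2/(2\kappa)$.*

We may assume $\Delta>0$. By (7), $e$ and $p-q$ then have the same sign. Reversing the signs of all prices and levels preserves (6), so we may take $e>0$ and $q<p$.

Let $f(x)=r'(x,M)$. Each price $x$ is stationary for the level $M-f(x)$, so regularity says that
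$$f'(x)\le-\kappa\quad\text{whenever}\quad0\le f(x)\le e.\tag{8}$$
Optimality of $q$ at level $m$ and of $p$ at level $M$ gives $f(q)\le e$ and $f(p)\ge0$.

It follows that $0\le f\le e$ on all of $[q,p]$. Indeed, if $f(x)>e$, then $f'\ge0$ at the last point of $[q,x)$ where $f=e$. If $f(x)<0$, then $f'\ge0$ at the first point of $(x,p]$ where $f=0$. Both contradict (8).

Thus (8) applies throughout $[q,p]$, and $f(x)\le e-\kappa(x-q)$ there. Therefore
$$\Delta=\int_q^pf(x)\,dx\le e\,(p-q)-\frac\kappa2(p-q)^2\le\frac{e^2}{2\kappa},$$
which proves the claim.

Under (R), the claim applies when $|e|<\delta$. When $|e|\ge\delta$, (7) gives $\Delta\le(p_h-p_l)e^2/\delta$. For the projected policies under (A), the claim always applies, because $m$ and $M$ lie in the interval $\mathcal M$, and projection does not increase the error. This proves (5) in both settings.

**Step 2. Estimation error.** Since $d_i-g_i(p_i)=M(i)+\epsilon_i$,
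$$\hat M(t)-M(t+1)=\frac1{S_t}\sum_{j=0}^{t-1}a_j\epsilon_{t-j}+\frac1{S_t}\sum_{j=0}^{t-1}a_j\big(M(t-j)-M(t+1)\big).\tag{9}$$
The $\epsilon_i$ are orthogonal, so the first term has second moment at most $\sigma^2v_t$, where $v_t=S_t^{-2}\sum_{j=0}^{t-1}a_j^2$. The second term has second moment $I(t)$. Put $n=T-1$. From (5) and $(u+w)^2\le2u^2+2w^2$ we obtain, for either policy,
$$\text{AverageRegret}(\Phi,T)\le\frac{2K_0}n\sum_{t=1}^n\big(\sigma^2v_t+I(t)\big).\tag{10}$$

**Step 3. Summation.** It remains to bound the average of $v_t$. We have $S_0=0$ and $S_1=1$, and $1-S_{t-1}/S_t\le\log(S_t/S_{t-1})$ for $t\ge2$. Telescoping gives
$$\sum_{t=1}^n\frac{S_t-S_{t-1}}{S_t}\le1+\log S_n.\tag{11}$$

For the window, $v_t=1/\min\{N,t\}$. With $k=\min\{N,n\}$,
$$\sum_{t=1}^nv_t=\sum_{t=1}^k\frac1t+\frac{n-k}k\le\log k+\frac nk=nB_N(n).$$

For any forgetting factor $\lambda\in[0,1]$, we have
$$(1+\lambda)\sum_{j=0}^{t-1}\lambda^{2j}=S_{2t}=(1+\lambda^t)S_t\qquad\text{and}\qquad1=(1-\lambda)S_t+\lambda^t.$$
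Hence
$$v_t=\frac{1+\lambda^t}{(1+\lambda)S_t}=\frac{1-\lambda}{1+\lambda}+\frac{2\lambda}{1+\lambda}\cdot\frac{S_t-S_{t-1}}{S_t},$$
and (11) yields
$$\frac1n\sum_{t=1}^nv_t\le\frac{1-\lambda}{1+\lambda}+\frac{2\,(\lambda+\lambda\log S_n)}{(1+\lambda)\,n}.$$
The right side equals $B_\lambda(n)$ for $\lambda\in\{0,1\}$. For $0<\lambda<1$ it is at most $B_\lambda(n)$, because $0\le\log S_n\le-\log(1-\lambda)$ and $\lambda\le(1-\lambda)/(-\log\lambda)$.

Substituting into (10) proves (1) and (2). As $n\to\infty$, $B_\lambda(n)\to(1-\lambda)/(1+\lambda)$ and $B_N(n)\to1/N$, which gives (3) and (4). ∎

### Proof of Proposition 2

Take $[p_l,p_h]=[1,2]$, $\mathcal M=(-\infty,0]$ and $M(t)=0$ for all $t$. With $\eta_t=t^{-1/2}$, define for $x\in\mathbb R$
$$h_t(x)=\eta_t\Big(1-\exp\frac{1-x}{\eta_t}\Big),\qquad g_t(x)=-\int_0^1h_t(sx)\,ds .$$
Since $h_t'>0$, the smooth function $g_t$ is decreasing, and $r_t(x,m)=xm-\int_0^xh_t$ is strictly concave in $x$. For $m\le0$, the unique stationary point lies in $(-\infty,1]$, where $r_t''\le-1$. So (A) holds with $\kappa=1$, as do the unimodality and curvature assumptions of den Boer (2013). The optimal price in every period is $1$.

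Let $\lambda=1$ and $t\ge2$. Then $\hat M(t-1)$ is normal with mean $0$ and variance $1/(t-1)$. It therefore exceeds $\eta_t$ with probability at least $\rho=P(Z\ge1)>0$, where $Z$ is standard normal. On this event $p_t=2$, because $h_t<\eta_t$ everywhere. The loss is then
$$\int_1^2h_t(x)\,dx\ge\eta_t-\eta_t^2\ge\eta_t/4 .$$
Hence $\text{AverageRegret}(\Phi_\lambda,T)\ge\rho/(4\sqrt T)$. On the other hand, $I_\lambda(t)=0$ for all $t$, so the right side of (1) is $O(\log T/T)$. ∎
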